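# Pass-Through Pricing: Online Control of Herding in the Friedkin–Johnsen Model of LLM Agent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xiong, Zhang and Tang propose pricing attention to keep networks of language-model agents from herding. Their guarantee is conditional on the imbalance observed during the run. We determine what prices can guarantee in advance in their linear proxy, when prices are posted first and attention scores may then change arbitrarily, even in response to beliefs.

Every rule that observes only attention shares can be made to give one agent a constant fraction of the time-averaged influence. We introduce *pass-through pricing*, in which each agent's price inherits the prices of what it has read. Suppose that $n$ agents each put weight $1/H$ on their own signal, and that prices are scaled to the attention width. If self-attention is bounded below, one version of the rule gives the population belief, averaged over $T$ rounds, effective sample size $\Omega(\min\{n,T/H\})$. If, in addition, links with attention bounded below join all pairs within $D\le H$ rounds, a second version gives *every agent's current belief* effective sample size $\Omega(\min\{n,(H/D)^{2/3}\})$ after a burn-in. For $H,D\ge2$ and sufficiently narrow attention, no online rule improves either rate. Under the same connectivity, and with anchors that fade like $1/t$, a parameter-free version drives every belief to the exact sample mean.

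## 1 Introduction

A population of large language model (LLM) agents is useful as an estimator only if its beliefs reflect many independent signals. In classical naive learning this happens when no agent retains a fixed share of the influence [9]. Liu, Xiong, Zhang and Tang [12] observe that the influence of an LLM agent is set by its readers' attention, and that narrow attention can concentrate it on two agents. Their remedy is an *exposure price*: readers discount each source by its price, and a source that was read heavily raises its price for the next round.

This update is one step of Sinkhorn scaling. It balances a fixed, scalable score matrix if repeated long enough. In a conversation, however, the scores change every round and can depend on what the agents believe. For that setting, the equalization theorem of [12] bounds the error in terms of the largest column imbalance that occurs, but does not bound the imbalance. It also concerns only the population average, which is already optimal when nobody communicates.

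We ask whether prices posted *before* the scores are known can guarantee wisdom, and whether they can make the agents themselves wise. The obstacle is that influence can be relayed. A source can be read by one agent, who is read by many in the next round. Attention shares need not reveal that source.

Our approach uses the fact that the provenance of a belief is a random walk running backward in time. The walk's future is the price-setter's past, so the walk can be controlled online as well as in hindsight. We obtain four results for the linear proxy of [12].

▷ **Attention shares are not enough.** For every rule based on column sums, even a randomized and centralized one, changing scores can give one agent a constant expected share of the time-averaged influence (Theorem 1).

▷ **Collective wisdom at the optimal rate.** With a floor on self-attention and anchors bounded away from zero, pass-through pricing makes the time-averaged collective weight uniform at rate $H/T$ in squared norm. Anchors may differ across agents and rounds, and the network need not be connected (Theorem 2).

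▷ **Wisdom of every agent.** With common anchors and connectivity within $D$ rounds, the optimal individual effective sample size under narrow attention has order $\min\{n,(H/D)^{2/3}\}$, for $2\le D\le H$. With fading anchors, all beliefs converge to the sample mean (Theorem 3).

▷ **Prices compete with a clairvoyant planner.** For any weighted readout of the beliefs, the long-run effective sample size of the time average is at least a quarter of that of a planner who knows the realized scores and sets every link weight at bounded relative entropy from them. The factor is optimal (Theorem 4).

## 2 Related Work

**Social networks.** The anchored model is due to Friedkin and Johnsen [7]. Its absorbing-walk representation is standard [8], and time-varying versions are studied in [15]. Tian et al. [17] realize a desired influence vector on a fixed network by choosing the agents' susceptibilities. Ballotta et al. [2] show that fading anchors recover the consensus of a fixed weight matrix, which is the mean when that matrix is doubly stochastic. Push-sum [11] computes averages on directed graphs, but its senders must normalize their current outgoing weights. In our setting the weights are chosen after the senders act.

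**Attention pricing and mixture-of-experts.** The closest work is [12], whose reader rule and proxy we keep. Its price is analogous to the expert bias in loss-free load balancing [19], which Han and Zhong [10] analyze for fixed and for stochastic scores. These methods balance one-step loads. Theorem 1 shows that one-step loads do not carry enough information to balance multi-step influence.

**Control and online allocation.** Our price recursion is the soft Bellman equation of Todorov's linearly solvable control [18]. Pricing by accumulated load, with a quadratic potential, comes from approachability [3], backpressure [16] and drift-plus-penalty control [14]. Approachability is combined with planning in [13]. Online $\ell_2$ load balancing goes back to [1]; see also [5]. Its optimal fractional ratio, in squared norm, is $4$ [4], and the lower bound in Theorem 4 embeds that known obstruction. Our contribution is to show that source prices carry out this control online, and to derive the resulting limits of social learning.

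## 3 Problem Formulation

### 3.1 Opinion Dynamics and Collective Estimation

There are $n\ge2$ agents with signals $b^0\in\mathbb R^n$. Write $u=\mathbf 1/n$ and $\bar b=u^\top b^0$. The norm $\|\cdot\|$ is Euclidean, and $M_i$ denotes row $i$ of a matrix $M$.

In round $t\ge0$, scores $s_{ij}(t)$ and an attention width $\beta$ define the *unpriced attention* $K_{ij}(t)=s_{ij}(t)^{1/\beta}/\sum_k s_{ik}(t)^{1/\beta}$. Given prices $y_j(t)>0$, the reader rule and proxy of [12] are

$$
C_{ij}(t)=\frac{K_{ij}(t)/y_j(t)}{\sum_kK_{ik}(t)/y_k(t)},\qquad
b_i(t+1)=(1-\lambda_i(t))b_i^0+\lambda_i(t)\sum_jC_{ij}(t)b_j(t), \tag{1}
$$

with $b(0)=b^0$. Hence $b(t)=G(t)b^0$, where $G(0)=I$,

$$
G(t+1)=I-P(t)+P(t)C(t)G(t),\qquad P(t)=\operatorname{diag}(\lambda_i(t)).
$$

A *readout* is a probability vector $\rho$ on the agents. The population average is $\rho=u$, and a single judge is $\rho=e_i$. Put

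$$
q_t=G(t)^\top\rho,\qquad Q_T=\sum_{t=1}^Tq_t,\qquad \bar q_T=Q_T/T,\qquad Q_{-1}=Q_0=0 .
$$

The effective sample size of a probability vector $q$ is $N_{\rm eff}(q)=\|q\|^{-2}$. We have

$$
\|q\|^2=\tfrac1n+\|q-u\|^2,\qquad |q^\top b^0-\bar b|\le\|q-u\|\,\|b^0-\bar b\mathbf 1\|. \tag{2}
$$

If the signals are independent with variance $s^2$ and independent of $q$, then $q^\top b^0$ has conditional variance $s^2/N_{\rm eff}(q)$. The inequality in (2) needs no independence, so bounds on $\|q-u\|$ also cover belief-dependent attention.

### 3.2 Online Pricing

An *online rule* chooses $y(t)$, possibly at random, from the matrices $K(r)$ and $P(r)$ with $r<t$. The *environment* then chooses $K(t)$ and $P(t)$, knowing the prices and all beliefs.

A rule is *share-based* if it observes only the past column sums $a_j(r)=\sum_iC_{ij}(r)$. The rule of [12] is share-based: $y(0)=\mathbf 1$ and $y_j(t+1)=y_j(t)a_j(t)$.

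Every row-stochastic sequence $K(t)$ arises in the event model of [12]. Take uniform social power, a kernel that remembers one round, and messages $j\to i$ of quality $K_{ij}(t)^\beta$.

**Anchors.** Fix $\lambda\in(0,1)$ and put $H=1/(1-\lambda)$. Anchors are *bounded* if $0\le\lambda_i(t)\le\lambda$, *constant* if $\lambda_i(t)=\lambda$, and *fading* if $\lambda_i(t)=1-1/(t+2)$.

**Exposure.** A run is *$R$-self-exposed* if $K_{ii}(t)\ge e^{-R}$ for all $i,t$. It is *$(R,D)$-connected* if, in addition, for all $i,j$ and $t\ge D$ there are agents $x_t=i,x_{t-1},\dots,x_{t-D}=j$ with

$$
K_{x_{r+1}x_r}(r)\ge e^{-R}\qquad(t-D\le r<t).
$$

If the positive scores in each row differ by factors of at most $e^\Lambda$, every positive entry of $K$ is at least $e^{-R}$ for $R=\Lambda/\beta+\log n$. Narrow attention therefore corresponds to large $R$.

## 4 Proposed Methodology

### 4.1 Pass-Through Pricing

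Each agent holds a *toll* $\tau_i(t)\in\mathbb R$, the logarithmic price of its own signal. The price of its message combines this toll with the mean price of what it has just read:

$$
\log y_i(0)=\tau_i(0),\qquad
\log y_i(t+1)=(1-\lambda_i(t))\,\tau_i(t+1)+\lambda_i(t)\log\sum_jC_{ij}(t)y_j(t). \tag{3}
$$

This update adds one scalar to each message and never inspects a belief.

To analyze it, call any sequence $F=(F(t))$ of row-stochastic matrices a *plan*. The *provenance walk* of $F$ moves on pairs (agent, time). At $(j,r)$ with $r\ge1$, it stops with probability $1-\lambda_j(r-1)$. Otherwise it moves to $(k,r-1)$, with $k$ drawn from $F_j(r-1)$. At time $0$ it always stops.

Let $(J,S)$ be the stopping point, and let $\mathbb E^F_{i,t}$ denote expectation for the walk started at $(i,t)$. The run is fixed before the walk is drawn. Conditioning on the first step gives

$$
G_{ij}(t)=\mathbb P^C_{i,t}(J=j).
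$$

Define $q^F_t$, $Q^F_T$ and $\bar q^F_T$ by replacing $C$ with $F$. The *distortion* of a plan is defined by $\Psi_i^F(0)=0$ and

$$
\Psi^F_i(t+1)=\lambda_i(t)\Bigl[\mathrm{KL}(F_i(t)\,\|\,K_i(t))+\sum_jF_{ij}(t)\Psi^F_j(t)\Bigr].
$$

It is the relative entropy of the plan's walk with respect to the unpriced walk. Write $\bar\Psi^F_T=T^{-1}\sum_{t=1}^T\rho^\top\Psi^F(t)$. An *$R$-plan* satisfies $\mathrm{KL}(F_i(t)\|K_i(t))\le R$ for all $i,t$. Plans are evaluated on the realized scores and anchors, and may depend on the entire run.

**Lemma 1 (Online prices are optimal in hindsight).** *Under (3), for every run, every plan $F$ and all $i,t$,*

$$
\mathbb E^C_{i,t}\tau_J(S)+\Psi^C_i(t)=\log y_i(t)\le\mathbb E^F_{i,t}\tau_J(S)+\Psi^F_i(t).
$$

*In particular, every $R$-plan satisfies*

$$
\mathbb E^C_{i,t}\tau_J(S)\le\mathbb E^F_{i,t}\tau_J(S)+R\,\mathbb E^F_{i,t}[t-S]. \tag{4}
$$

### 4.2 Two Toll Schedules

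**Ledger tolls** charge each signal for its past influence. For a gain $\gamma>0$, set $\tau(t)=\gamma L(t)$, where

$$
Q_{t-1}-B\mathbf 1\le L(t)\le Q_{t-1}\quad\text{entrywise}.
$$

We call $B$ the *backlog*. The exact ledger, with $B=0$, can be computed from the event log. Proposition 5 gives a local implementation. Throughout, put

$$
A=2(H+B+RH/\gamma).
$$

**Rotating tolls** make one signal cheap at a time. Divide the times $0,1,2,\dots$ into consecutive slots, and assign the slots to the agents cyclically. Let the *speaker* $\sigma(t)$ be the owner of the slot containing $t$, and set

$$
\tau_j(t)=\gamma(t)\,\mathbf 1\{j\ne\sigma(t)\}.
$$

This schedule needs a common clock and an ordering of the agents. It needs no feedback from readers.

### 4.3 Theoretical Guarantees

The upper bounds below hold on every run satisfying their hypotheses. The environments in the lower bounds never use the signals. Proofs are in the Supplementary Materials.

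**Theorem 1 (Share-based pricing can be made to herd).**

1. *There is a fixed $(\log 2n,1)$-connected sequence of period two on which the rule of [12] gives, for every $i$, $\liminf_tG_{i1}(t)\ge\lambda^2/4$ under constant anchors and $\liminf_tG_{i1}(t)\ge1/4$ under fading anchors.*
2. *Let $4\mid n$, let $\rho=u$, and let anchors be constant. There is a randomized environment with $K_{ii}(t)\ge1/2$ in which every share-based rule has*
$$
\mathbb E\max_j\bar q_{T,j}\ge\lambda^2/1536\qquad\text{for all }T\ge4H.
$$

Neither bound decays with population size or time. This is consistent with the conditional theorem of [12], because the column imbalance stays large in these runs.

**Theorem 2 (Collective wisdom).** *Let $\rho=u$.*

1. *With bounded anchors and ledger tolls, every $R$-self-exposed run satisfies*
$$
\|\bar q_T-u\|^2\le A/T\qquad(T\ge1).
$$
*For the exact ledger and $\gamma\ge R$, the right side is at most $4H/T$.*
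2. *With bounded anchors and ledger tolls, every plan with $q^F_t=u$ for $1\le t\le T$ satisfies*
$$
\bar\Psi^C_T+\tfrac{\gamma T}{2}\|\bar q_T-u\|^2\le\bar\Psi^F_T+\gamma(H+B).
$$
3. *There is an environment with constant anchors and $K_{ii}(t)\ge1/2$ in which every online rule has*
$$
\|\bar q_T\|^2\ge\frac{\lambda^2H}{288\,T}\qquad(T\ge4H),
$$
*and has $\max_jq_{t,j}\ge\lambda/4$ for infinitely many $t$.*

For $H\ge2$, $R\ge\log2$ and $T\ge4H$, the minimax effective sample size is thus $\Theta(\min\{n,T/H\})$, with absolute constants. Part 3 also shows that time averaging is necessary under these assumptions.

Part 2 says that wisdom need not override the readers' preferences more than exact equalization does. Under constant anchors, every doubly stochastic plan has $q_t^F=u$. For small $\gamma$, our distortion is therefore at most slightly above that of Sinkhorn clearing performed after seeing each round's scores.

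With connectivity and weak anchors, time averaging can be dropped.

**Theorem 3 (Wisdom of every agent).** *In parts 1 and 2, let anchors be constant, let $1\le D\le H$, and put $\eta=(D/H)^{1/3}$.*

1. *Use rotating tolls with slot length $\lceil D/\eta\rceil$ and constant gain $\gamma\ge RH/\eta$. On every $(R,D)$-connected run,*
$$
\|G_i(t)-u\|\le9\eta\qquad\text{for all $i$ and all }t\ge2H\log(1/\eta).
$$
2. *If $D\ge2$, there is a $(\log(nH),D)$-connected environment in which every online rule has*
$$
\|G_i(t)\|^2\ge\eta^2/2560\qquad\text{for all $i$ and all }t\ge H.
$$
3. *Let anchors be fading. Use rotating tolls with slot lengths $1,2,3,\dots$ and $\gamma(t)=(t+1)^2$. On every run that is $(R,D)$-connected for some finite $R,D$, we have $G(t)\to\mathbf 1u^\top$. Hence $b_i(t)\to\bar b$ for every agent.*

For $2\le D\le H$ and $R\ge\log(nH)$, the optimal long-run effective sample size of an individual is therefore

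$$
\Theta\bigl(\min\{n,(H/D)^{2/3}\}\bigr).
$$

The herding theorem of [12] is stated in the limit $t\to\infty$ followed by $\lambda\uparrow1$. In that same limit, part 1 gives every agent $N_{\rm eff}\to n$ at every fixed attention width. The rule in part 3 needs no knowledge of $\beta$, $R$ or $D$.

For other readouts and poorly connected networks, uniform weights may be unattainable. We then compare with the best plan.

**Theorem 4 (Prices against a clairvoyant planner).**

1. *With bounded anchors, any readout $\rho$ and ledger tolls, every run and every $R$-plan satisfy*
$$
\|\bar q_T\|\le\min\Bigl\{2\|\bar q^F_T\|,\ \frac1T\sum_{t=1}^T\|q^F_t\|\Bigr\}+\sqrt{A/T}.
$$
2. *Fix constant anchors and $\varepsilon>0$. There are $n,R,\rho$ and, for arbitrarily large $T$, an environment in which every run of every online rule admits an $R$-plan with $\|\bar q_T\|\ge(2-\varepsilon)\|\bar q^F_T\|$.*

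The second term of the minimum shows that nothing is lost asymptotically against plans whose weights $q_t^F$ converge.

The last result addresses three features of an actual LLM system.

**Proposition 5 (Implementation).**

1. *(Local ledger.) For bounded anchors and a known horizon $T\ge2$, put $h=\lceil H\log T\rceil$. Backlog $B=2h$ is achievable if, in each round, every agent sends one scalar to each source in at most two of its last $3h$ attention rows.*
2. *(Coverage cutoff.) Suppose readers use, in the belief update and in (3), row-stochastic matrices $\widetilde C(t)\le C(t)/p$, where $0<p\le1$. This includes renormalizing after the cutoff $p=0.9$ of [12]. Then Theorems 2(1), 3(1), 3(3) and 4(1) hold for the resulting weights, with $R+\log(1/p)$ replacing $R$ in $A$ and in the conditions on $\gamma$.*
3. *(Inexact agents.) Suppose agent $i$ deviates from the belief update in (1) by at most $\delta_i$ per round. Under the hypotheses of Theorem 2(1),*
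$$
\Bigl|\frac1{nT}\sum_{t=1}^T\sum_ib_i(t)-\bar b\Bigr|\le\frac Hn\sum_i\delta_i+\sqrt{A/T}\,\bigl(\|b^0-\bar b\mathbf 1\|+H\|\delta\|\bigr).
$$

In part 3, the long-run error depends on the mean of the agents' residual bounds. The bridge theorem of [12] uses their maximum.

## 5 Conclusion

When attention scores can change freely, prices based on attention shares cannot prevent herding. Prices inherited along with content can, and Theorems 2 and 3 identify the best possible rates for the population and for its members.

These results concern the linear proxy, and we report no experiments. Agents must post prices honestly and use known nominal anchors. The transfer to inexact agents weakens as $H$ grows, and it does not cover fading anchors. The lower bounds use rapidly changing scores, so slowly changing environments may allow better rates.

# Supplementary Materials

## A Proof of Lemma 1 (Hindsight Optimality)

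Fix a round and a reader $i$, and put $Z=\sum_kK_{ik}/y_k$. Then $C_{ij}=K_{ij}/(y_jZ)$ and $\sum_jC_{ij}y_j=1/Z$. Expanding $\mathrm{KL}(f\|C_i)$ gives, for every probability vector $f$,

$$
\sum_jf_j\log y_j+\mathrm{KL}(f\|K_i)=\log\sum_jC_{ij}y_j+\mathrm{KL}(f\|C_i). \tag{5}
$$

The last term is nonnegative [6] and vanishes at $f=C_i$.

Let $V_i^F(t)=\mathbb E^F_{i,t}\tau_J(S)+\Psi_i^F(t)$, with the convention $0\cdot\infty=0$. Then $V^F(0)=\tau(0)$, and conditioning on the first step gives

$$
V^F_i(t+1)=(1-\lambda_i(t))\tau_i(t+1)+\lambda_i(t)\Bigl[\sum_jF_{ij}(t)V^F_j(t)+\mathrm{KL}(F_i(t)\|K_i(t))\Bigr].
$$

By (3), (5) and induction on $t$, we have $V_i^F(t)\ge\log y_i(t)$, with equality for $F=C$.

Finally, $\Psi^C\ge0$, and an $R$-plan incurs distortion at most $R$ per move. This proves (4). ∎

We also record two elementary facts. Under bounded anchors, every plan satisfies $\mathbb P(t-S\ge k)\le\lambda^k$. Moreover, $\lambda^{-k}\ge(1+1/H)^k\ge1+k/H$ for integers $k\ge1$. Hence

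$$
\mathbb E^F_{i,t}[t-S]\le H-1,\qquad \frac1{1-\lambda^k}\le1+\frac Hk. \tag{6}
$$

## B Proof of Theorem 1 (Share-Based Pricing)

### B.1 The period-two example

Let all rows of $K(t)$ equal $k(t)$, where $k(t)=u$ for even $t$ and $k(t)\propto(n-1,1,\dots,1)$ for odd $t$. All entries exceed $1/(2n)$.

Since $a_j(t)\propto k_j(t)/y_j(t)$, the rule of [12] gives $y(t+1)\propto k(t)$. In odd rounds the prices are therefore equal, and $C_{i1}(t)=1/2$ for every $i$.

When all agents have the same anchor, $S$ is independent of the walk's choices of source. Thus

$$
G_{i1}(t)\ge\tfrac12\,\mathbb P(S<t,\ S\text{ odd}).
$$

For constant anchors, this probability has lower limit $\lambda^2/(1+\lambda)\ge\lambda^2/2$. For fading anchors, the walk at time $r$ stops with probability $1/(r+1)$. Then $S$ is uniform on $\{0,\dots,t\}$, and the probability tends to $1/2$. ∎

### B.2 Hiding a source behind a relay

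Rank the agents by current price, breaking ties by index. Suppose $j$ ranks below $i$, so that $y_j\le y_i$. The environment can make $i$ *follow* $j$ by setting

$$
K_{ii}=\frac{y_i}{y_i+y_j}\ge\frac12,\qquad K_{ij}=\frac{y_j}{y_i+y_j}.
$$

This gives $C_{ii}=C_{ij}=1/2$. Agents not assigned to follow anyone read only themselves.

Put $h=\lceil H\rceil\ge2$, $t_k=(2k-1)h$ and $m=\lfloor T/(2h)\rfloor$. For $T\ge4H$, using $h\le2H$ and $\lambda^h\le1/e$,

$$
m\ge\frac T{8H},\qquad (1-\lambda^h)\sum_{l=1}^h\lambda^l=\lambda H(1-\lambda^h)^2\ge\frac{\lambda H}3. \tag{7}
$$

*Step 1 (environment).* Draw an agent $d$ uniformly, once. For each $k\ge1$, use the following two rounds. In all other rounds let $K=I$.

- In round $t_k-1$, let $c$ and $w$ be the cheapest and dearest agents. Draw a relay $v$ uniformly from the dearer half. If $d$ is in the cheaper half, form the chain $w,v,d,c$. Otherwise form $w,v,c$. Delete repetitions, and let each member follow the next.
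- In round $t_k$, if $v$ is outside the dearest quarter, let that whole quarter follow $v$. Otherwise let $K=I$.

*Step 2 (what the rule sees).* In round $t_k-1$ the column sums are $a_w=1/2$, $a_c=3/2$, and $1$ elsewhere, whatever $v$ and $d$ are. In round $t_k$ they depend only on $v$ and the prices.

By induction, $y(t_k-1)$ and $y(t_k)$ are functions of the rule's randomness and the earlier relay draws alone. Conditionally on these, $d$ and $v$ are independent and uniform on their respective ranges.

Call $k$ *successful* if $d$ is in the cheaper half in round $t_k-1$ and $v$ is outside the dearest quarter in round $t_k$. This has probability at least $\frac12\cdot\frac12$.

*Step 3 (influence).* Let $k\le m$ be successful, and let $1\le l\le h$. Start the walk from a uniform agent at time $t_k+l$. Consider the following consecutive events.

- The walk starts among the followers of $v$, with probability $1/4$.
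- It reaches $(v,t_k)$, with probability $\lambda^l/2$.
- It moves to $(d,t_k-1)$, with probability $\lambda/2$.
- It stops at $d$ at one of the times $t_k-1,\dots,t_k-h$, with probability at least $1-\lambda^h$.

Summing over $l$ and using (7), the times in $(t_k,t_k+h]$ contribute at least $\lambda^2H/48$ to $Q_{T,d}$. These intervals are disjoint and lie in $[1,T]$. Therefore

$$
\mathbb E\,Q_{T,d}\ge\frac T{8H}\cdot\frac14\cdot\frac{\lambda^2H}{48}=\frac{\lambda^2T}{1536}.\qquad∎
$$

## C Proof of Theorem 2 (Collective Wisdom)

### C.1 The drift inequality

This step holds for any readout. For a walk started at time $t\ge1$, the ledger condition gives

$$
L_J(S)\le Q_{t-1,J}\le Q_{S-1,J}+(t-S)\le L_J(S)+B+(t-S).
$$

Draw the starting agent from $\rho$, so that $J$ has law $q_t$ under $C$ and law $q^F_t$ under $F$. Put $\Delta_t=\rho^\top(\Psi^F(t)-\Psi^C(t))$. By (6) and Lemma 1,

$$
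\begin{aligned}
\langle q_t,Q_{t-1}\rangle
&\le\mathbb E^CL_J(S)+B+H-1\\
&\le\mathbb E^FL_J(S)+\Delta_t/\gamma+B+H-1\\
&\le\langle q^F_t,Q_{t-1}\rangle+\Delta_t/\gamma+B+H-1.
\end{aligned}
$$

Since $Q_t=Q_{t-1}+q_t$ and $\|q_t\|\le1$,

$$
\|Q_t\|^2\le\|Q_{t-1}\|^2+2\langle q^F_t,Q_{t-1}\rangle+2(H+B)+2\Delta_t/\gamma. \tag{8}
$$

### C.2 Upper bounds

If $q_t^F=u$, then $\langle q^F_t,Q_{t-1}\rangle=(t-1)/n$. Summing (8) gives

$$
T^2\|\bar q_T-u\|^2=\|Q_T\|^2-\frac{T^2}n\le2T(H+B)+\frac{2T}\gamma\bigl(\bar\Psi^F_T-\bar\Psi^C_T\bigr).
$$

Multiplying by $\gamma/(2T)$ proves part 2.

For part 1, take $F(t)=I$. Its walk never changes agent, so $q^F_t=u$ for any anchors. Self-exposure makes it an $R$-plan, so $\bar\Psi_T^F\le RH$ by (6). Since $\bar\Psi^C_T\ge0$, part 1 follows.

### C.3 Lower bound

Use $h,t_k,m$ from Appendix B.2. In round $t_k$, let every other agent follow the cheapest agent $c_k$. In all other rounds let $K=I$.

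For $1\le l\le h$, a walk started anywhere at time $t_k+l$ reaches $(c_k,t_k)$ with probability at least $\lambda^l/2$. It then stops at $c_k$ with probability at least $1-\lambda^h$. Taking $l=1$ gives $q_{t_k+1,c_k}\ge\lambda/4$.

Summing over $l$ and $k$ and using (7), we get $Q_T\ge\frac{\lambda H}6\sum_{k\le m}e_{c_k}$ entrywise. Thus

$$
\|Q_T\|^2\ge\frac{m\lambda^2H^2}{36}\ge\frac{\lambda^2HT}{288}.\qquad∎
$$

## D Proof of Theorem 3 (Individual Wisdom)

### D.1 A plan that follows the speaker

Fix an $(R,D)$-connected run and a starting point $(i,t)$. We construct a path backward through the slots, each intersected with $[0,t]$.

Suppose the path enters such an interval $[r_0,r_1]$ at time $r_1$. If $r_1-r_0\ge D$, use connectivity to reach that slot's speaker at time $r_1-D$, and stay there. Otherwise stay at the current agent. Pass to the preceding slot by a self-loop.

Every link used has $K$-weight at least $e^{-R}$. Let $F$ follow this path deterministically, and give all other rows self-loops. Then $F$ is an $R$-plan. Its walk can be away from the speaker only at the latest $D$ times of each interval.

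Now let $\nu$ be the law of $\sigma(S)$. The anchors are common to all agents, so the law of $S$, and hence $\nu$, is the same for every plan. Put

$$
\epsilon=\mathbb P^C_{i,t}(J\ne\sigma(S)).
$$

The total variation distance between $G_i(t)$ and $\nu$ is at most $\epsilon$. The positive and negative parts of their difference each have mass at most $\epsilon$, so

$$
\|G_i(t)-u\|\le\|\nu-u\|+\sqrt2\,\epsilon. \tag{9}
$$

### D.2 Constant anchors: upper bound

Let $\ell=\lceil D/\eta\rceil$. We have $\mathbb P(S=r)=\lambda^{t-r}/H$ for $1\le r\le t$, and $\mathbb P(S=0)=\lambda^t$.

The latest $D$ positive times of the current interval have probability at most $D/H$. Those of the $k$th preceding slot have probability at most $(D/H)\lambda^{(k-1)\ell}$. Dividing (4) by $\gamma$ and using (6),

$$
\epsilon\le\lambda^t+\frac DH\Bigl(1+\frac1{1-\lambda^\ell}\Bigr)+\frac{RH}\gamma
\le\lambda^t+\frac{2D}H+\frac D\ell+\frac{RH}\gamma\le5\eta.
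$$

The last step uses $\lambda^t\le e^{-t/H}\le\eta^2$, $D/H=\eta^3$ and $\eta\le1$.

Each agent is the speaker at exactly $\ell$ of any $n\ell$ consecutive times. Grouping times backward from $t$ and using (6) again,

$$
\max_j\nu_j\le\lambda^t+\frac{\ell}{H(1-\lambda^{n\ell})}\le\lambda^t+\frac\ell H+\frac1n.
$$

Since $\ell\le2D/\eta$, we have $\ell/H\le2\eta^2$. Thus

$$
\|\nu-u\|^2=\|\nu\|^2-\frac1n\le\max_j\nu_j-\frac1n\le3\eta^2 .
$$

Now (9) gives $\|G_i(t)-u\|\le(\sqrt3+5\sqrt2)\eta\le9\eta$.

### D.3 Constant anchors: lower bound

*Step 1 (environment).* Put $h=\lfloor D/2\rfloor\ge D/3$. Choose one agent as the center and call the others leaves. In rounds divisible by $h$, the center may read everyone, and each leaf may read itself and the center. In other rounds, each agent may read only itself.

Let $j^*(i)$ be a cheapest source that $i$ may read, and set

$$
K_i=\lambda e_{j^*(i)}+(1-\lambda)\operatorname{Unif}\{\text{sources that $i$ may read}\}.
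$$

Every permitted link has weight at least $1/(nH)$. Any $D$ consecutive rounds include two that are divisible by $h$, so the run is $(\log(nH),D)$-connected. Since $j^*(i)$ is cheapest, $C_{ij^*(i)}\ge K_{ij^*(i)}\ge\lambda$.

*Step 2 (one path carries constant mass).* From $(i,t)$ with $t\ge H$, follow the choices $j^*$ for $\lfloor H\rfloor$ steps. Let $N_j$ count the visits to $j$ among these $\lfloor H\rfloor+1$ positions.

For $0\le k\le H$, the walk follows the first $k$ steps of this path and then stops with probability at least $\lambda^{2k}/H$. Since $H\ge2$, we have $\lambda^H\ge1/4$. Therefore

$$
G_{ij}(t)\ge N_j/(16H). \tag{10}
$$

*Step 3 (every path is concentrated).* Let $x$ be the number of visits to the center. If $x\ge\eta H/2$, then $\sum_jN_j^2\ge\eta^2H^2/4$.

Otherwise the leaves receive at least $H/2$ visits. Between visits to two different leaves, the path spends at least $h$ consecutive times at the center. So the number of leaves visited is at most

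$$
1+\frac xh\le1+\frac{3\eta H}{2D}\le\frac5{2\eta^2}.
$$

Cauchy–Schwarz gives $\sum_jN_j^2\ge\eta^2H^2/10$. In both cases, (10) yields $\|G_i(t)\|^2\ge\eta^2/2560$.

### D.4 Fading anchors

Put $N=t+1$. As shown in Appendix B.1, $S$ is uniform on $\{0,\dots,t\}$. Let $m=O(\sqrt N)$ be the number of slots meeting this set.

The plan of Appendix D.1 misses the speaker with probability at most $mD/N$. By (4),

$$
\mathbb E^C_{i,t}\bigl[(S+1)^2\mathbf 1\{J\ne\sigma(S)\}\bigr]\le NmD+RN.
$$

For $\alpha\in(0,1)$, splitting on the event $S+1\le\alpha N$ gives

$$
\epsilon\le\alpha+\frac{mD+R}{\alpha^2N}.
$$

Letting $N\to\infty$ and then $\alpha\to0$ shows that $\epsilon\to0$.

The slots of any two agents alternate and have increasing lengths, all at most $m$. Their total lengths over complete slots therefore differ by at most $m$. The incomplete slot adds at most $m$. Hence $|\nu_j-1/n|\le2m/N\to0$, and (9) completes the proof. ∎

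## E Proof of Theorem 4 (Clairvoyant Planner)

### E.1 Upper bounds

An $R$-plan has $\Delta_t\le RH$, so (8) becomes

$$
\|Q_t\|^2\le\|Q_{t-1}\|^2+2\langle q^F_t,Q_{t-1}\rangle+A. \tag{11}
$$

Sum over $t$ and use $Q_{t-1}\le Q_T$ entrywise. This gives $\|Q_T\|^2\le2\|Q^F_T\|\|Q_T\|+AT$, and therefore

$$
\|Q_T\|\le2\|Q_T^F\|+\sqrt{AT}.
$$

Also, (11) implies $\|Q_t\|^2\le(\|Q_{t-1}\|+\|q^F_t\|)^2+A$. For $x\ge0$ we have $(x+\sqrt{A(t-1)})^2+A\le(x+\sqrt{At})^2$. Induction then gives

$$
\|Q_T\|\le\sum_{t\le T}\|q_t^F\|+\sqrt{AT}.
$$

Divide both bounds by $T$.

### E.2 Lower bound

We embed a nested load-balancing instance; compare [4, Theorem 6.1].

Take $m$ sources, which read only themselves, and $m$ judges. Let $\rho$ be uniform on the judges. Run phases $k=m,m-1,\dots,1$, with phase $k$ lasting $T_k=\lceil W/\sqrt k\rceil$ rounds. During phase $k$ there are $k$ *active* sources, and each judge's row of $K$ is uniform on them. At the end of the phase, retire an active source whose entry of $Q$, its *load*, is smallest. Let $x_k$ be that source's final load.

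Phase $k$ adds total load $p_k=\lambda T_k$ to the active sources. Retiring a least loaded source does not lower their mean load. So at the end of phase $k$, the mean is at least $z_k=\sum_{l\ge k}p_l/l$. All later load on sources goes to these same $k$ sources. Hence

$$
\sum_{l\le k}x_l\ge kz_k+\sum_{l<k}p_l=\sum_{l\le k}z_l.
$$

The sequence $z$ is nonnegative and decreasing. Summation by parts gives $\langle x,z\rangle\ge\|z\|^2$, so $\|Q_T\|\ge\|x\|\ge\|z\|$. Since $z_k\ge2\lambda W(k^{-1/2}-(m+1)^{-1/2})$,

$$
\|Q_T\|^2\ge4\lambda^2W^2(\log m-4).
$$

The planner sends all judges in phase $k$ to the source retired after that phase. This is an $R$-plan for $R=\log m$, and

$$
\|Q^F_T\|^2=\sum_kp_k^2+\frac{(1-\lambda)^2T^2}m.
$$

As $W\to\infty$, we have $T/W\to\sum_kk^{-1/2}\le2\sqrt m$. Thus

$$
\lim_{W\to\infty}\|Q^F_T\|^2/W^2\le\lambda^2(1+\log m)+4.
$$

Choosing $m$ large and then $W$ large makes the ratio of norms at least $2-\varepsilon$. ∎

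## F Proof of Proposition 5 (Implementation)

**Local ledger.** For $k\ge1$, run sweep $k$ during rounds $kh,\dots,(k+1)h-1$. It processes the nonnegative times among $r=kh,kh-1,\dots,(k-2)h+1$, two per round. All agents start the sweep with no credit. At time $r$, agent $i$ does the following.

1. If $r>(k-1)h$, it adds $\rho_i$ to its incoming credit.
2. It keeps a fraction $1-\lambda_i(r-1)$ of the total, or all of it if $r=0$.
3. It sends the remainder to its sources in proportions $C_{ij}(r-1)$.

Credit still in transit at the end of the sweep is discarded. Let $L_i(t)$ be the total kept by $i$ in sweeps completed before round $t$.

Credit moves according to the law of the provenance walk. Sweep $k$ therefore computes $\sum_{(k-1)h<r\le kh}q_r$, apart from discarded mass of at most $\lambda^h\le1/T$ for each $r$. At time $t\le T$, completed sweeps cover only times up to $t-1$, and omit at most $2h-2$ of them. Hence $L(t)\le Q_{t-1}$, and the total deficit is at most $2h$.

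**Coverage cutoff.** Jensen's inequality, the bound $\widetilde C\le C/p$, and (5) give

$$
\sum_j\widetilde C_{ij}\log y_j\le\log\sum_j\widetilde C_{ij}y_j\le\log\frac1p+\sum_jF_{ij}\log y_j+\mathrm{KL}(F_i\|K_i).
$$

For an $R$-plan, the induction of Appendix A now yields

$$
\mathbb E^{\widetilde C}_{i,t}\tau_J(S)\le\log y_i(t)\le\mathbb E^F_{i,t}\tau_J(S)+\bigl(R+\log\tfrac1p\bigr)\mathbb E^F_{i,t}[t-S].
$$

This is (4) with the larger constant. Using it in Appendix C.1 gives (8) with $(R+\log(1/p))H$ in place of $\Delta_t$. The four stated upper bounds use the price rule only through these two inequalities.

**Inexact agents.** Let $\xi(t)=b(t)-G(t)b^0$. Then $\xi(0)=0$ and, entrywise,

$$
|\xi(t+1)|\le\delta+P(t)C(t)|\xi(t)|,\qquad \delta\le H(I-P(t))\delta .
$$

The recursion for $G$ gives $|\xi(t)|\le HG(t)\delta$ by induction. Averaged over agents and times, the error from the residuals is at most

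$$
H\bar q_T^\top\delta\le Hu^\top\delta+H\|\bar q_T-u\|\,\|\delta\|.
$$

Add the bound (2) and apply Theorem 2(1). ∎
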